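\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\R{\mathbb R}
\newcommand\X{\mathcal X}
\newcommand\A{\mathcal A}
\newcommand\p{\partial}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\title{Training Does Not Fix the Gauge:\\
Reachable Weights and Conserved Quantities\\ of Neural ODEs and Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about a trained neural network is what it must retain from its initialization.
Neural ODEs have gauge symmetries given by spacetime diffeomorphisms, and gradient flow is orthogonal to the gauge orbits.
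This suggests that the initial weights select a gauge, whatever the data.
We prove that they do not, by determining which weights can be approached through the choice of training examples.
For a general neural ODE trained in a kernel metric, the reachable weights are dense, from every initialization.
With a Gaussian kernel, training can apply any prescribed smooth, compactly supported deformation to the hidden states while all outputs stay arbitrarily close to their initial values.
We obtain a corresponding result for tanh neural ODEs of any finite width.
For normalized transformers of finite or infinite depth, end-to-end training can imitate the independent training of every layer.
It follows that a path of regular weights can be followed by training if and only if it preserves the query--key and value--output charges of every head.
This classifies the conserved quantities of these models, including those that might depend on all layers at once.
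\end{abstract}

\section{Introduction}

Deep networks are understood largely through their hidden representations, yet they are trained only through their outputs.
Many different weights compute the same function, and the training procedure must choose among them.
To interpret the inside of a model, one would like to know which part of this choice is forced by the initialization and which part records the history of the data.

Gauge theory offers a language for this question.
\citet{HHS} identified the parametric redundancies of neural ODEs \citep{Chen} with spacetime diffeomorphisms, where space is the data space and time is the depth.
They related these to the rescaling symmetries of feedforward networks and transformers \citep{Vaswani}.
They also pointed out that gradients are orthogonal to gauge orbits, and read this as a selection of the gauge by the initial weights.
For a fixed loss, the initial weights of course determine the trajectory.
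The substantial question is whether they confine training to a \emph{gauge slice} that is the same for all data.
This does happen for rescalings, where the slice is a level set of conserved charges \citep{Du,Kunin}.
In general, however, orthogonality is a constraint on velocities, and it need not integrate to a constraint on positions.\footnote{The failure to integrate is measured by holonomy. For Yang--Mills theory see \citet{Singer} and \citet{NR}. In machine learning, see \citet{Li} for non-commuting gradient fields and \citet{Zhao} for symmetries that yield no conserved quantity.}

We answer this question for three classes of nonlinear models.
For general neural ODEs, which carry the diffeomorphism symmetry, there is no closed slice and no conserved quantity (Theorem~\ref{thm:kernel}, Sec.~\ref{sec:general}).
Neural ODEs with tanh feedforward layers of finite width can likewise be steered in every direction (Theorem~\ref{thm:tanh}, Sec.~\ref{sec:tanh}).
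In transformers, the only constraints come from the rescaling symmetries of individual attention heads (Theorems~\ref{thm:local} and~\ref{thm:charges}, Sec.~\ref{sec:transformer}).

The proofs share one mechanism.
We first show that training can add the same constant to the bias of every layer.
An obstruction to training must then be a variation of the vector field that leaves the output unchanged for every such constant.
A large constant sweeps the data along nearly straight lines in spacetime, and these lines detect the variation at each depth separately, as in tomography.
In analytic models the large inputs and biases are only a device of the proof, and training itself never has to use them.

The closest earlier work is the Lie-algebraic theory of conservation laws of \citet{MGP23}.
\citet{MGP25} applied it to ResNets and transformers, treating laws that depend on one block or on adjacent layers.
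See \citet{NM} and \citet{BH} for recent classifications with finitely many parameters, and \citet{Konda} for the related identifiability problem at finite depth.
At infinite depth, linear neural ODEs have a conservation law that couples neighboring layers \citep{MPG}.
We know of no earlier completeness theorem for nonlinear networks of infinite depth, where both the weight space and the gauge group are infinite-dimensional.
Our hypotheses also place no condition on how different layers are related, so identical layers are allowed.\footnote{We borrow two techniques. One is the enlargement of a control system by brackets and limits \citep{JK,AS}. The other is the high-velocity limit of inverse scattering theory, which reduces scattering data to an X-ray transform \citep{EW}.}

Our contributions are the following.
\begin{itemize}
\item For general neural ODEs, the weights reachable by training are dense. In particular, training can approximate the action of spacetime diffeomorphisms (Theorem~\ref{thm:kernel}, Corollary~\ref{cor:diffeo}).
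\item For tanh neural ODEs of any width, training can follow every path along which the neurons within each layer are non-parallel (Theorem~\ref{thm:tanh}).
\item For normalized transformers of any depth, end-to-end and layerwise training can follow the same paths. We characterize these paths and all conserved quantities at regular weights (Theorems~\ref{thm:local} and~\ref{thm:charges}).
\item With arbitrarily small label noise, stochastic gradient descent performs these gauge transformations with positive probability (Corollary~\ref{cor:sgd}).
\end{itemize}

\section{Training and gauge symmetries in neural ODEs}
\label{sec:setup}

We here define what it means for training to follow a path, and collect the tools used for all three classes of models.

\subsection{Training paths}

The weights of one layer lie in a separable Hilbert space $\mathcal P$.
The weights of the network are a point $\theta$ of the Banach space $\X=C([0,1];\mathcal P)$, with the supremum norm.
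The model is
\begin{equation}
\dot x(t)=F(\theta(t),x(t)),\qquad x(0)=z\in\R^D,\qquad \Phi_\theta(z)=x(1).
\label{eq:node}
\end{equation}
We write $DF$ for the derivative in $x$, and $J(t)=\p x(1)/\p x(t)$.
For $p\in\R^D$, the $L^2([0,1];\mathcal P)$ gradient of $p\cdot\Phi_\theta(z)$ is
\begin{equation}
X_{z,p}(\theta)(t)=\p_\theta F(\theta(t),x(t))^*J(t)^Tp .
\label{eq:grad}
\end{equation}
In all our models this is a locally Lipschitz vector field on $\X$, and it is smooth when $F$ is smooth.

Fix a nonempty open set $\Omega\subset\R^D$ of admissible inputs.
A \emph{training path} is a concatenation of finitely many integral curves of fields $X_{z,p}$ with $z\in\Omega$, with any increasing parametrization by a training time $\tau$.
On each piece it is the gradient flow of $\frac12|\Phi_\theta(z)-y|^2$, where the label presented at time $\tau$ is $y=\Phi_{\theta_\tau}(z)+p$.
Shrinking $p$ only slows the motion, so the labels may always be kept as close to the current predictions as we like.

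A continuous path $\gamma:[0,1]\to\X$ is \emph{trainable} if it is a uniform limit of training paths starting at $\gamma(0)$.
A \emph{conserved quantity} on an open subset of $\X$ is a continuous function that is constant along all training paths in that subset.
It is then also constant along trainable paths there.

\subsection{Directions that training can realize}

Let $\mathcal U\subset\X$ be open.
A relatively closed set $S\subset\mathcal U$ is \emph{invariant} if every training path in $\mathcal U$ that starts in $S$ stays in $S$.
By continuity of flows, the relative closure of the set reachable from a given point inside $\mathcal U$ is invariant.

A locally Lipschitz vector field $Y$ on an open subset of $\X$ is \emph{realizable} if, for every open $\mathcal U$ in its domain, its flow in $\mathcal U$ preserves every invariant set in both time directions.
The fields $X_{z,p}$ with $z\in\Omega$ are realizable.
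Let $\A(\theta)\subset\X$ be the closed linear span of the values at $\theta$ of realizable fields defined near $\theta$.

We use the following invariance theorem in Banach spaces \citep{Brezis,Martin}.
The flow of a locally Lipschitz field $Y$ preserves a relatively closed set $S$ in both time directions if and only if
\begin{equation}
\operatorname{dist}(\theta+hY(\theta),S)=o(|h|)\quad\text{as }h\to0,\quad\text{for every }\theta\in S.
\label{eq:tangent}
\end{equation}

\begin{lemma}
\label{lem:real}
\begin{enumerate}
\item[(i)] A locally Lipschitz field with $Y(\theta)\in\A(\theta)$ at every point of its domain is realizable.
\item[(ii)] The bracket $[Y,Z]=dZ\cdot Y-dY\cdot Z$ of smooth realizable fields is realizable.
\item[(iii)] A finite concatenation of integral curves of realizable fields is trainable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be invariant and $\theta\in S$.
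Composing the flows of realizable fields $Y_i$ for times $hs_i$ gives a point $\theta+h\sum s_iY_i(\theta)+o(h)$ of $S$.
The set of vectors $v$ with $\operatorname{dist}(\theta+hv,S)=o(|h|)$ is closed, so it contains $\A(\theta)$.
This proves (i).
The commutators of two flows give points $\theta\pm h^2[Y,Z](\theta)+o(h^2)$ of $S$, which proves (ii).

For (iii), cut the path into pieces, each an integral curve of one field inside an open ball $\mathcal U$ of diameter less than $\eps$ in the domain of that field.
Let $\theta$ be close to the start of a piece.
The relative closure of the set reachable from $\theta$ inside $\mathcal U$ contains the image of $\theta$ under the flow, which is close to the end of the piece.
Choosing the tolerances backward from the last piece, we obtain a training path within $\eps$ of the given one.
\end{proof}

By the Hahn--Banach theorem, $\A(\theta)$ is determined by the functionals $\omega\in\X^*$ that vanish on it.
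We call these \emph{obstructions} at $\theta$.

\begin{lemma}
\label{lem:analytic}
Suppose that $F$ is real analytic.
Let $\omega$ be an obstruction at $\theta$, and let $v\in\X$ be a constant field that is realizable near $\theta$, possibly $v=0$.
Then $\omega(X_{z,p}(\theta+v))=0$ for all $z,p\in\R^D$.
\end{lemma}

\begin{proof}
Solutions of an ODE that is continuous in $t$ and analytic in the state and parameters, locally uniformly in $t$, depend analytically on the initial point and parameters.
Thus $(z,s)\mapsto\omega(X_{z,p}(\theta+sv))$ is analytic on $\R^D\times\R$.
For $z\in\Omega$, its derivatives in $s$ at $s=0$ are the values of $\omega$ on iterated brackets of $v$ with $X_{z,p}$.
They all vanish, so the function vanishes identically.
\end{proof}

The dual of $\X$ consists of $\mathcal P$-valued measures of bounded variation.
We can therefore write
\[
\omega(v)=\int\langle g(t),v(t)\rangle\,d\mu(t),
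\]
with $\mu$ a finite positive measure and $g$ bounded and measurable.
Enlarging $\mu$, we may assume that $dt=\lambda(t)\,d\mu$ with $0\le\lambda\le1$.
By Eq.~\eqref{eq:grad},
\begin{equation}
\omega(X_{z,p}(\theta))=p\cdot\int J(t)\,U(t,x(t))\,d\mu(t),
\qquad U(t,x):=\p_\theta F(\theta(t),x)\,g(t).
\label{eq:U}
\end{equation}
So an obstruction defines a variation $U\,d\mu$ of the vector field that does not change the output.
In the terminology of \citet{HHS}, it is an infinitesimal gauge transformation.

Each of our models has an additive bias $b(t)\in\R^d$ among its weights.
A \emph{drift} is a shift $b(t)\mapsto b(t)+c$ with $c$ independent of $t$.
It changes the trajectories and $J$, but not $U$ or $DF$.
We call a field $v(t,x)$ \emph{invisible} if
\begin{equation}
\int J(t)\,v(t,x(t))\,d\mu(t)=0\quad\text{for every input $z\in\R^D$ and every drift $c$.}
\label{eq:invisible}
\end{equation}
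In an analytic model whose drifts are realizable near $\theta$, Lemma~\ref{lem:analytic} shows that $U$ is invisible.

A part of $U$ that is constant in space can be removed by a translation.
Let $e(t)\in\R^D$ be bounded and measurable with $\int e\,d\mu=0$, and put $E(t)=\int_{s<t}e\,d\mu$.
Since $J(t)=I+\int_{s>t}J(s)DF(\theta(s),x(s))\,ds$, Fubini's theorem gives
\begin{equation}
\int J\,e\,d\mu=\int J\,DF\,E\,dt .
\label{eq:parts}
\end{equation}
Consequently,
\begin{equation}
\text{if $U$ is invisible, then so is }\ U-e+\lambda\,DF\,E .
\label{eq:shifted}
\end{equation}
Note also that if $E=0$ for $dt$-almost every $t$, then $e=0$ $\mu$-almost everywhere, by left continuity of $E$ and $\int e\,d\mu=0$.

\subsection{Linear neural ODEs}

Obstructions that couple different depths do exist.
For $\dot x=w(t)x+b(t)$, training moves the weights by $\delta w=p(t)x(t)^T$ and $\delta b=p(t)$, where $p(t)=J(t)^Tp$ satisfies $\dot p=-w^Tp$.
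Hence $\delta\dot w=-w^T\delta w+\delta w\,w^T+\delta b\,b^T$.
Adding the transpose shows that the distribution
\begin{equation}
\dot w+\dot w^T+w^Tw-ww^T-bb^T
\label{eq:gauss}
\end{equation}
is conserved.
Without the bias this is the continuum balancedness law \citep{MPG}.
If $w$ is regarded as a gauge field and $b$ as a Higgs field, as in \citet{HHS}, it plays the role of a Gauss law.
We will see that it has no counterpart in the nonlinear models below.

\section{Spacetime diffeomorphisms from training}
\label{sec:general}

\subsection{General neural ODEs}

To train an unrestricted vector field one needs a metric on vector fields.
Let $D=d\ge2$, and let $\kappa$ be a kernel whose Fourier transform is continuous, even, and satisfies
\[
0<\hat\kappa(k)\le C(1+|k|^2)^{-N}\quad\text{for some integer }N>d/2+2 .
\]
Let $H$ be the reproducing kernel Hilbert space of vector fields with kernel $\kappa(x-y)I$.
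Its squared norm is a constant multiple of $\int|\hat f|^2/\hat\kappa$.
It embeds in the Sobolev space $H^N$, so its elements and their first two derivatives are bounded and vanish at infinity.
We take
\begin{equation}
\mathcal P=\R^d\oplus H,\qquad \theta=(b,f),\qquad \dot x=b(t)+f(t,x).
\label{eq:kernel}
\end{equation}
This describes infinitely wide layers with fixed Fourier features and trained outer weights \citep{BPV}, together with a bias.

The Mat\'ern kernel $\hat\kappa=(1+|k|^2)^{-N}$ gives $H=H^N$.
In that case every smooth, compactly supported spatial diffeomorphism $G_t$ with $G_0=G_1=\mathrm{id}$ acts on $\X$ as an exact gauge symmetry,
\begin{equation}
x(t)\mapsto G_t(x(t)),\qquad F\mapsto(\p_tG_t+DG_t\,F)\circ G_t^{-1}.
\label{eq:gauge}
\end{equation}

\subsection{Training selects no gauge slice}

\begin{theorem}
\label{thm:kernel}
Consider the neural ODE \eqref{eq:kernel}.
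\begin{enumerate}
\item[(a)] If $\Omega=\R^d$, then from every initial weight the endpoints of training paths are dense in $\X$.
\item[(b)] If $\kappa$ is Gaussian, then for every nonempty open $\Omega$, every continuous path in $\X$ is trainable.
\end{enumerate}
In both cases, every conserved quantity on $\X$ is constant.
\end{theorem}

In particular, no closed gauge condition that excludes any weights is preserved by training.\footnote{Density cannot be improved to equality. If $\kappa$ is integrable, the change of $f(t)$ under training has integral equal to $\int\kappa$ times the change of $b(t)$. This relation is not closed in the norm of $\mathcal P$.}
The analytic input is the following lemma, proved in Appendix~\ref{app:xray}.

\begin{lemma}
\label{lem:xray}
If $v:[0,1]\to H^{N-1}$ is bounded, measurable and invisible for the model \eqref{eq:kernel}, then $v=0$ $\mu$-almost everywhere.
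\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
We first prove (b).
Let $\omega$ be an obstruction at an arbitrary $\theta$, and write $g=(e,u)$, so that $U(t,x)=e(t)+u(t,x)$.

\emph{Step 1: drifts are realizable.}
By Lemma~\ref{lem:analytic} with $v=0$, the integral in Eq.~\eqref{eq:U} vanishes for every input.
Let $|z|\to\infty$.
The vector field is bounded, so $|x(t)|\to\infty$.
By dominated convergence, $J(t)\to I$ and the contribution of $u$ tends to zero.
Hence $\int e\,d\mu=0$.
Thus every obstruction vanishes on drifts, and drifts are realizable by Lemma~\ref{lem:real}(i).

\emph{Step 2: only translations can obstruct.}
Lemma~\ref{lem:analytic} now shows that $U$ is invisible.
By Eq.~\eqref{eq:shifted} and Lemma~\ref{lem:xray},
\begin{equation}
u\,d\mu=-\sum_iE_i\,\p_if\,dt .
\label{eq:translation}
\end{equation}

\emph{Step 3: translations do not obstruct.}
Let $h\in H$ have compactly supported Fourier transform; such fields are dense in $H$.
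The functional $\langle\cdot,h\rangle_H$ extends continuously to $L^2$, and $\langle\p_if,h\rangle_H=-\langle f,\p_ih\rangle_H$.
For $\chi\in C([0,1])$, define an affine vector field $Z_{\chi,h}$ on $\X$ by
\[
\delta f(t)=\chi(t)h,\qquad
\delta b_i(t)=\int_0^t\chi(s)\langle f(s),\p_ih\rangle_H\,ds .
\]
Integration by parts and Eq.~\eqref{eq:translation} give
\[
\omega(Z_{\chi,h}(\theta))=-\int E\cdot\delta\dot b\,dt+\int\chi\sum_iE_i\langle f,\p_ih\rangle_H\,dt=0 .
\]
So $Z_{\chi,h}$ is realizable.
The bracket $[Z_{\chi,\p_jh},Z_{1,h}]$ is the constant field
\[
\delta f=0,\qquad \delta b_i(t)=2\langle\p_jh,\p_ih\rangle_H\int_0^t\chi(s)\,ds .
\]
For $h\ne0$, the matrix $\langle\p_jh,\p_ih\rangle_H$ is positive definite.
These brackets and the drifts therefore span all $C^1$ variations of $b$.
Subtracting such a variation from $Z_{\chi,h}(\theta)$, we find $(0,\chi h)\in\A(\theta)$.
Hence $\A(\theta)=\X$ for every $\theta$.
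All constant fields are realizable, so polygonal paths are trainable by Lemma~\ref{lem:real}(iii).
Uniform approximation gives (b).

For (a), let $S$ be the closure of the set reachable from the initial weight.
For this part, call a field realizable if it is locally Lipschitz on $\X$ and its flow preserves $S$, and define $\A(\theta)$ accordingly for $\theta\in S$.
Parts (i) and (ii) of Lemma~\ref{lem:real} hold with the same proofs, and the hypothesis of (i) is needed only on $S$.
Analyticity was used twice above.
In Step 1 it is now unnecessary, because $\Omega=\R^d$.
That step gives $S+c=S$ for every drift $c$.
It follows that the flow of $X_{z,p}(\,\cdot+c)$ preserves $S$, so $U$ is invisible, as needed in Step 2.
The rest is unchanged.
Thus $S$ is invariant under all translations of $\X$, and $S=\X$.
\end{proof}

The hidden states can therefore be deformed with almost no trace in the outputs, at any moment of training.

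\begin{corollary}
\label{cor:diffeo}
Let $\kappa$ be Gaussian, and fix any initial weight and $\eps>0$.
Let $G^\tau_t$, $(\tau,t)\in[0,1]^2$, be a smooth family of diffeomorphisms of $\R^d$ with a common compact support and $G^0_t=G^\tau_0=G^\tau_1=\mathrm{id}$.
There is a training path along which the output on every input $z\in\R^d$ stays within $\eps$ of its initial value, and at whose end the hidden states are within $\eps$ of $G^1_t(x(t))$, where $x(t)$ are the initial hidden states.
\end{corollary}

\begin{proof}
Let $F^\tau$ be the transform \eqref{eq:gauge} of the initial field by $G^\tau$.
The difference $F^\tau-F^0$ is a continuous function of $(\tau,t)$ with values in $C_0(\R^d;\R^d)$, in which $H$ is dense.
A partition of unity gives a continuous path in $\X$, starting at the initial weight, whose fields approximate $F^\tau$ uniformly.
This path is trainable.
The fields $F^\tau$ are uniformly Lipschitz, so Gr\"onwall's inequality gives the claim.
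\end{proof}

\section{Feedforward layers of finite width}
\label{sec:tanh}

Infinite width is not the cause of this freedom.
Consider the standard neural ODE
\begin{equation}
\dot x=b(t)+\sum_{j=1}^m a_j(t)\tanh\bigl(w_j(t)\cdot x+\beta_j(t)\bigr),\qquad x\in\R^d,
\label{eq:tanh}
\end{equation}
with all weights trained in the Euclidean metric.
Its gauge symmetries include depth reparametrizations and depth-dependent translations.

\begin{theorem}
\label{thm:tanh}
Let $d\ge2$ and $m\ge1$, and let $\Omega$ be any nonempty open set.
Let $\mathcal W\subset\X$ be the open set of weights for which $w_1(t),\dots,w_m(t)$ are nonzero and pairwise non-parallel at each $t$.
Then every continuous path in $\mathcal W$ is trainable.
\end{theorem}

There is no condition on the outer weights, so the initialization $a_j=0$ is covered.
For $d\ge4$, the excluded layers have codimension at least three, and a family parametrized by $(\tau,t)$ can be perturbed to avoid them.
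In these dimensions every path that starts in $\mathcal W$ is trainable.
The full proof is in Appendix~\ref{app:tanh}.

\medskip
\noindent{\it Sketch of proof.}
At large inputs the neurons act as odd functions while the bias is even, and this makes drifts realizable.
Large drifts then separate the outer weights at different depths.
Expanding around $a_j=0$ leaves only translations as possible obstructions, and these are excluded by varying $w_j$.

\section{Transformers}
\label{sec:transformer}

Attention heads have rescaling symmetries, and these do produce conserved charges.
We show that nothing else is conserved, by first reducing the question to a single layer.

\subsection{End-to-end training as layerwise training}

Let $d\ge3$, and let $x=(x_1,\dots,x_n)\in\R^{nd}$ consist of $n$ tokens.
Put $\nu_I=x_I/\sqrt{\eps_0+|x_I|^2}$ with a fixed $\eps_0>0$.
A layer is
\begin{equation}
F_I(\theta,x)=b+\sum_h\sum_{I'}\operatorname{softmax}_{I'}\bigl(Q_h\nu_I\cdot K_h\nu_{I'}\bigr)\,O_hV_h\nu_{I'}+\sum_ja_j\,\varphi(w_j,\nu_I).
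\label{eq:transformer}
\end{equation}
Here $Q_h,K_h,V_h,O_h^T\in\R^{r\times d}$ with $1\le r\le d$, and $a_j,b\in\R^d$.
The neuron $\varphi(w,\nu)$ is any real analytic scalar function of a finite-dimensional weight $w$ and of $\nu\in\R^d$.
This includes GELU units with biases and gated units such as SwiGLU.
All weights are trained in the Euclidean metric.
A layer is \emph{nondegenerate} if $F(\theta,\cdot)$ is not constant and no $\nabla_w\varphi(w_j,\cdot)$ vanishes identically on the unit sphere.
The networks whose layers are all nondegenerate form an open set.

We treat finite depth at the same time.
Then $t\in\{0,\dots,L-1\}$, the model is $x(t+1)=x(t)+F(\theta(t),x(t))$, the measure $dt$ is counting measure, and $J(t)$ is the Jacobian of the layers after $t$.
Lemmas~\ref{lem:real} and~\ref{lem:analytic} and Eqs.~\eqref{eq:U}--\eqref{eq:shifted} remain valid.
The numbers of heads and neurons may then depend on $t$, so attention and feedforward layers may alternate.

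\emph{Layerwise training} gives each layer its own input and target.
Its paths are the concatenations of integral curves of
\begin{equation}
Y_{\chi,x,p}(\theta)(t)=\chi(t)\,\p_\theta F(\theta(t),x)^Tp,
\label{eq:layerwise}
\end{equation}
where $\chi$ is a continuous function of the depth and $x,p\in\R^{nd}$ are arbitrary.

\begin{theorem}
\label{thm:local}
Let the depth be finite or infinite, and let $\Omega$ be any nonempty open set.
The fields \eqref{eq:layerwise} are realizable on the set of nondegenerate networks.
A path in this set is trainable if and only if it is a uniform limit of layerwise training paths with the same initial point.
\end{theorem}

We write $\bar c=(c,\dots,c)\in\R^{nd}$, and $\mathcal Z=\{z:z_I\ne0\text{ for all }I\}$.
At the state $z/\rho$ with $z\in\mathcal Z$ and $\rho>0$, the normalized tokens are $z_I/\sqrt{|z_I|^2+\eps_0\rho^2}$.
Therefore
\begin{equation}
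\begin{gathered}
F(\theta(t),z/\rho)\text{ and }U(t,z/\rho)\text{ extend to even analytic functions of }\rho\in\R,\\
DF(\theta(t),z/\rho)=\rho\,D_z\bigl[F(\theta(t),z/\rho)\bigr]\text{ extends to an odd one.}
\end{gathered}
\label{eq:parity}
\end{equation}
Their Taylor expansions at $\rho=0$, with all derivatives in $z$, are uniform in $t$ and locally uniform in $z\in\mathcal Z$.

\begin{lemma}
\label{lem:moments}
Let $v$ be invisible, and suppose that $v(t,z/\rho)=\rho^mv_m(t,z)+O(\rho^{m+1})$ for $\mu$-almost every $t$, with the uniformity just described.
Then, for $\mu$-almost every $t$, the function $v_m(t,\cdot)$ is constant if $m=0$ and zero if $m>0$.
\end{lemma}

\begin{proof}
Fix $z\in\mathcal Z$ and a small $c$.
For the input $z/\rho$ and the drift $c/\rho$, boundedness of $F$ gives $\rho x(t)=z+t\bar c+O(\rho)$, and then $J(t)=I+O(\rho)$.
Dividing Eq.~\eqref{eq:invisible} by $\rho^m$ and letting $\rho\to0$, we get $\int v_m(t,z+t\bar c)\,d\mu=0$.
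Differentiating $k$ times in $c$ at zero yields, for all $c$,
\[
(\bar c\cdot\nabla)^kM_k=0\ \text{ on }\mathcal Z,\qquad M_k(z):=\int t^kv_m(t,z)\,d\mu(t).
\]
If $c\neq0$ is not parallel to any $z_I$, the line $z+s\bar c$ lies in $\mathcal Z$, and $M_k$ is a polynomial on it.
By homogeneity,
\[
M_k(z+s\bar c)=s^{-m}M_k(z/s+\bar c)\qquad(s>0).
\]
This has a finite limit as $s\to\infty$, so the polynomial is constant.
Thus $M_k(z)=0$ if $m>0$, and $M_k(z)=M_k(\bar c)$ if $m=0$.
One $c$ serves for any two given points $z$, so in the second case $M_k$ is constant.
A measure on a compact interval is determined by its moments.
Applying this for a countable dense set of $z$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Step 1: drifts are realizable.}
By Lemma~\ref{lem:analytic} with $v=0$, we have $X_{z,p}(\theta)\in\A(\theta)$ for all inputs.
Take $z=R\bar\xi$ with $|\xi|=1$, and put a residual $p\in\R^d$ on the first token only.
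As $R\to\infty$, the gradient converges in $\X$ to a field $X^\infty_{\xi,p}$ that acts on each layer by
\[
\delta b=p,\quad
\delta a_j=\varphi(w_j,\xi)\,p,\quad
\delta w_j=(p\cdot a_j)\nabla_w\varphi(w_j,\xi),\quad
\delta O_h=p(V_h\xi)^T,\quad
\delta V_h=O_h^Tp\,\xi^T .
\]
Here and below, components that are not listed are zero.
This field is realizable.
In $[X^\infty_{\xi,p},X^\infty_{\xi,p'}]$, the $w_j$ and $V_h$ terms are symmetric in $p,p'$ and cancel.
What remains is
\[
\delta a_j=|\nabla_w\varphi(w_j,\xi)|^2\Lambda a_j,\qquad\delta O_h=\Lambda O_h,\qquad\Lambda=p'p^T-pp'^T .
\]

Fix a nondegenerate $\theta$.
By compactness, there are finitely many $\xi$ such that the average $q(w)$ of the functions $|\nabla_w\varphi(w,\xi)|^2$ is positive at every $w_j(t)$.
For antisymmetric $\Lambda$ and $k\ge0$, define
\[
Z^k_\Lambda:\qquad\delta a_j=q(w_j)^k\Lambda a_j,\qquad\delta O_h=\Lambda O_h .
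\]
Every $Z^1_\Lambda$ is realizable.
We have $[Z^k_\Lambda,Z^1_{\Lambda'}]=Z^{k+1}_{\Lambda'\Lambda-\Lambda\Lambda'}$, and commutators span $\mathfrak{so}(d)$ because $d\ge3$.
So $Z^k_\Lambda$ is realizable for all $k\ge1$.
On the compact subset $\{q(w_j(t))\}\cup\{1\}$ of $(0,\infty)$, the constant $1$ is a uniform limit of polynomials without constant term.
Hence $Z^0_\Lambda(\theta)\in\A(\theta)$, and $Z^0_\Lambda$ is realizable on the nondegenerate set.

Finally, $[X^\infty_{\xi,p},Z^0_\Lambda]$ agrees with $X^\infty_{\xi,\Lambda p}$ except that its bias component is zero.
Their difference is the drift $\Lambda p$, which can be any vector.

\emph{Step 2: every obstruction has $U=0$.}
Let $\omega$ be an obstruction at a nondegenerate $\theta$.
By Step 1, $U$ is invisible.
Lemma~\ref{lem:moments} with $m=0$ shows that $U(t,z/\rho)$ tends to a vector $e(t)$ independent of $z$.
Letting $\rho\to0$ in Eq.~\eqref{eq:invisible} gives $\int e\,d\mu=0$.
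Taking $z=\bar\xi$ shows that all token components of $e(t)$, and hence of $E(t)$, are equal.

By Eq.~\eqref{eq:shifted}, the field $v=U-e+\lambda\,DF\,E$ is invisible.
The analytic function $\rho\mapsto v(t,z/\rho)$ vanishes at $\rho=0$.
By Lemma~\ref{lem:moments} and induction, all its Taylor coefficients vanish for $\mu$-almost every $t$, so it is zero.
Separating even and odd parts with Eq.~\eqref{eq:parity}, we obtain
\[
U(t,\cdot)=e(t)\quad\mu\text{-a.e.},\qquad DF(\theta(t),\cdot)\,E(t)=0\quad dt\text{-a.e.}
\]
Suppose that the second identity holds at $t$ with $E(t)=\bar c\ne0$.
Then $F(\theta(t),x)=F(\theta(t),x+s\bar c)$ for all $s$.
As $s\to\infty$, all normalized tokens tend to $c/|c|$, so the layer is constant, a contradiction.
Hence $E=0$ almost everywhere, $e=0$, and $U=0$.

It follows that $\omega(Y_{\chi,x,p}(\theta))=\int\chi\,p\cdot U(t,x)\,d\mu=0$.
So the layerwise fields are realizable, and Lemma~\ref{lem:real}(iii) gives the ``if'' statement.
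Conversely, a partition of unity in $t$ shows that the gradient \eqref{eq:grad} lies in the closed span of the layerwise fields.
Lemma~\ref{lem:real} applies equally with these fields in the role of $X_{z,p}$, and gives the ``only if'' statement.
\end{proof}

\subsection{Conserved quantities of transformers}

We now take $n\ge2$ and neurons $\sigma(w_j\cdot\nu+\beta_j)$, where $\sigma$ is real analytic, polynomially bounded and not a polynomial.
Examples are GELU, SiLU and tanh.
A layer depends on its heads only through $A_h=Q_h^TK_h$ and $B_h=O_hV_h$.
We call $(b,A_h,B_h,a_j,w_j,\beta_j)$ the \emph{effective weights}.

A layer with at least one head or neuron is \emph{regular} if
\begin{itemize}
\item all $Q_h,K_h,V_h,O_h$ have rank $r$, and $A_h\ne\pm A_{h'}$ for $h\ne h'$;
\item all $a_j$ and $w_j$ are nonzero, and the $w_j$ are pairwise non-parallel.
\end{itemize}
A network is regular if each of its layers is.
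The \emph{charges} are the familiar balancedness matrices \citep{MGP25},
\begin{equation}
C_h(t)=Q_hQ_h^T-K_hK_h^T,\qquad C'_h(t)=O_h^TO_h-V_hV_h^T .
\label{eq:charges}
\end{equation}

\begin{theorem}
\label{thm:charges}
Let the depth be finite or infinite, and let $\Omega$ be any nonempty open set.
A continuous path of regular networks is trainable if and only if all the charges \eqref{eq:charges} are constant along it.
Consequently, a continuous function on an open set of regular networks is conserved if and only if it is constant on the path components of the level sets of the charges in that set.
\end{theorem}

The full proof is in Appendix~\ref{app:charges}.

\medskip
\noindent{\it Sketch of proof.}
Theorem~\ref{thm:local} reduces the problem to one layer.
At a regular layer, no variation of the effective weights preserves the function.
Layerwise training therefore acts on each pair $(Q_h,K_h)$ and $(O_h^T,V_h)$ through the whole Lie algebra $\mathfrak{so}(d,d)$, whose local invariants are the charges.

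\medskip
The charges restrict how $A_h$ and $B_h$ are factorized.
They place no restriction on the vector field.

\begin{corollary}
\label{cor:effective}
For every continuous path $\gamma$ of regular networks and every $\eps>0$, there is a training path from $\gamma(0)$ whose effective weights are uniformly within $\eps$ of those of $\gamma$.
\end{corollary}

\begin{proof}
The regular set is open, so we may assume that $\gamma$ is polygonal.
For each head and depth, put $\tilde Q=GQ$ and $\tilde K=G^{-T}K$, where $\p_\tau G=SG$, $G|_{\tau=0}=I$, and $S$ is symmetric.
This does not change $Q^TK$.
The contribution of $S$ to the derivative of the charge is $SP+PS$, with $P=\tilde Q\tilde Q^T+\tilde K\tilde K^T$ positive definite.
So a unique $S$ keeps the charge equal to its initial value $C$, and this defines an ODE for $G$.
In Frobenius norm,
\[
|\tilde Q\tilde Q^T|^2+|\tilde K\tilde K^T|^2=|C|^2+2|Q^TK|^2 .
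\]
Since $Q$ and $K$ have full rank, this bounds $G$ and $G^{-1}$.
Hence $G$ exists for all $\tau\in[0,1]$ and is continuous in $(\tau,t)$.
Treat $(O^T,V)$ in the same way, and apply Theorem~\ref{thm:charges}.
\end{proof}

For example, let $\psi$ be an increasing $C^1$ diffeomorphism of $[0,1]$, and put $\psi_\tau(t)=(1-\tau)t+\tau\psi(t)$.
Replace $\theta(t)$ by $\theta(\psi_\tau(t))$, and multiply $b$, $a_j$ and $O_h$ by $\dot\psi_\tau(t)$.
This is the time reparametrization of \citet{HHS}.
It preserves regularity and the model function.
Thus training can redistribute the computation of a regular continuous-depth transformer along its depth in any such way, with arbitrarily small changes of the outputs throughout.

\section{Label noise as a source of gauge transformations}

Our training paths use carefully chosen labels.
Near a gauge orbit, however, these labels are all ordinary samples of one noisy task.

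\begin{corollary}
\label{cor:sgd}
Let $\Omega$ be bounded and let $\delta>0$.
Suppose that the support of the data distribution contains all $(z,y)$ with $z\in\Omega$ and $|y-\Phi^*(z)|<\delta$.
Let $\gamma$ be a trainable path with $|\Phi_{\gamma(\tau)}-\Phi^*|\le\delta/3$ on $\Omega$ for all $\tau$.
Then, for every $\eps>0$ and all sufficiently small learning rates, single-sample stochastic gradient descent on the squared loss, started at $\gamma(0)$, follows $\gamma$ to its end within distance $\eps$ with positive probability.
\end{corollary}

\begin{proof}
Choose a training path within $\eps/3$ of $\gamma$ whose outputs on $\Omega$ differ from those of $\gamma$ by less than $\delta/3$.
Slow it down so that $|p|<\delta/3$.
For small step size, its Euler discretization stays within $\eps/3$ of it and uses labels in the support.
This discretization is gradient descent on a finite sequence of examples.
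The iterates depend continuously on those examples, and every neighborhood of the sequence has positive probability under independent sampling.
\end{proof}

\citet{HHS} picture a trained model as a random point on a gauge orbit.
Corollary~\ref{cor:sgd} shows that sampling noise can move this point macroscopically even when the initialization is fixed.
It also shows that someone who merely selects and orders genuine examples can control the motion.\footnote{For experiments on steering a model through the order of its data, see \citet{Shumailov}.}

\section{Conclusions}

We have determined how far gradient flow can move along the gauge orbits of three classes of nonlinear networks.
Spacetime diffeomorphisms constrain the velocity of training, but in these models they produce no conserved quantity and no closed gauge slice.
The rescaling symmetries of attention produce conserved charges, and at regular weights these are the only ones.
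The Gauss law \eqref{eq:gauss} is thus a feature of the linear model that is absent from all three classes.

The results are qualitative and approximate.
They give no bound on the training time, and the probability in Corollary~\ref{cor:sgd} may be extremely small.
The proofs use a trainable residual bias, and they do not cover ReLU activations, trainable normalization gains or adaptive optimizers.
A natural next problem is to find the rate at which typical noise moves a network along its gauge orbit.

\section{Impact statement}

This work is theoretical.
It indicates that monitoring the outputs of a model during further training does not guarantee that its hidden representations stay fixed, which may matter for tools that read those representations.

\appendix

\section{Proof of Lemma~\ref{lem:xray}}
\label{app:xray}

Translating $x$ by $\int_0^tb$, we may assume that $b=0$.
Let $M=1+\sup|f|$, and for a vector field $h$ put
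\[
h^*(x)=\sup_{|x'-x|\le M}\bigl(|h(x')|+\|Dh(x')\|\bigr).
\]
Since $N-1>d/2+1$, the Sobolev inequality on a chain of balls with bounded overlap gives
\begin{equation}
\int_\R h^*(y+r\xi)^2\,dr\le C\|h\|_{H^{N-1}}^2\qquad(y\in\R^d,\ |\xi|=1).
\label{eq:trace}
\end{equation}

Fix $y$ and $\xi$.
For $t_0\in\R$, use the drift $R\xi$ and the input $y-Rt_0\xi$.
We compare the trajectory with the line $\ell(t)=y+R(t-t_0)\xi$.
Define
\[
\alpha(t_0)=\int_0^1f(t)^*(\ell(t))\,dt,\qquad
\beta(t_0)=\int v(t)^*(\ell(t))\,d\mu(t).
\]
We have $|x(t)-\ell(t)|\le M$, and therefore $|x(t)-\ell(t)|\le\alpha(t_0)$ and $\|J(t)-I\|\le C\alpha(t_0)$.
Invisibility gives
\begin{equation}
\Bigl|\int v(t,\ell(t))\,d\mu(t)\Bigr|\le C\alpha(t_0)\beta(t_0).
\label{eq:born}
\end{equation}

By Eq.~\eqref{eq:trace} and Minkowski's inequality, the $L^2(dt_0)$ norms of $\alpha$ and $\beta$ are $O(R^{-1/2})$, uniformly in $y$ and $\xi$.
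For $\alpha$ we can say more.
With $a_t(r)=f(t)^*(y+r\xi)$,
\[
R\|\alpha\|_{L^2}^2=\int_0^1\!\!\int_0^1\!\!\int_\R a_t(r)\,a_{t'}\bigl(r+R(t'-t)\bigr)\,dr\,dt\,dt' .
\]
The inner integral is bounded.
It tends to zero for $t\ne t'$, because distant translates of an $L^2$ function tend weakly to zero.
So $\|\alpha\|_{L^2}=o(R^{-1/2})$.
For any $\phi$ with $\hat\phi\in C_c^\infty(\R)$, Eq.~\eqref{eq:born} and the Cauchy--Schwarz inequality now show that
\[
I_R(y,\xi):=R\int_\R\phi(t_0)\int v\bigl(t,y+R(t-t_0)\xi\bigr)\,d\mu(t)\,dt_0
\]
is uniformly bounded and tends to zero pointwise as $R\to\infty$.

Let $\hat\psi\in C_c^\infty(\R^d\setminus\{0\})$.
Integrate $I_R(y,\xi)\overline{\psi(y)}$ over $y\in\R^d$ and $\xi\in S^{d-1}$.
The result tends to zero by dominated convergence.
By Plancherel's theorem, it is a nonzero constant times
\[
\int d\mu(t)\int dk\ \hat v(t,k)\,\overline{\hat\psi(k)}
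\int_{S^{d-1}}R\,e^{iRt\,k\cdot\xi}\,\hat\phi(Rk\cdot\xi)\,d\xi .
\]
For large $R$, the substitution $q=Rk\cdot\xi$ turns the last integral into
\[
\frac{|S^{d-2}|}{|k|}\int e^{iqt}\hat\phi(q)\Bigl(1-\frac{q^2}{R^2|k|^2}\Bigr)^{(d-3)/2}dq .
\]
This converges to a nonzero constant times $\phi(t)/|k|$, uniformly for $t\in[0,1]$ and $k$ in the support of $\hat\psi$.
Thus
\[
\int\phi(t)\int\hat v(t,k)\,\frac{\overline{\hat\psi(k)}}{|k|}\,dk\,d\mu(t)=0 .
\]
The functions $\phi$ are dense in $C([0,1])$, and the functions $\hat\psi/|k|$ are dense in $L^2(\R^d)$.
Hence $v=0$ $\mu$-almost everywhere. \qed

\section{Proof of Theorem~\ref{thm:tanh}}
\label{app:tanh}

We show that every obstruction at a point $\theta\in\mathcal W$ is zero.
Then all constant fields are realizable on $\mathcal W$, and the theorem follows by polygonal approximation.
Write $g=(e,g^a_j,g^w_j,g^\beta_j)$ and $y_j=w_j\cdot x+\beta_j$, so that
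\begin{equation}
U(t,x)=e+\sum_jg^a_j\tanh y_j+\sum_ja_j\,(g^w_j\cdot x+g^\beta_j)\sech^2y_j .
\label{eq:Utanh}
\end{equation}

\emph{Step 1: the limit of large inputs.}
As $R\to\infty$, the measures $U(t,R\zeta)\,d\zeta$ have locally bounded mass, uniformly in $t$.
They converge against compactly supported continuous functions to
\[
\Sigma_t(\zeta)=e+\sum_jg^a_j\sgn(w_j\cdot\zeta)+2\sum_ja_j\,(g^w_j\cdot\zeta)\,\delta(w_j\cdot\zeta).
\]
This distribution is homogeneous of degree zero, and all its terms except $e$ are odd.

Fix $c$, and let $W_R(z)=\int J(t)U(t,x(t))\,d\mu$ be computed with input $Rz$ and drift $Rc$.
Then $x(t)=R(z+tc)+O(1)$.
Integrate $W_R$ against a test function, and for each $t$ change variables from $z$ to $\zeta=x(t)/R$.
Both $J(t)$ and the Jacobian matrix of this change are bounded with bounded inverses, and they differ from $I$ by at most
\begin{equation}
C\sum_i\int_0^1\exp\Bigl(-2R\,\bigl|w_i(s)\cdot(\zeta+(s-t)c)\bigr|\Bigr)\,ds .
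\label{eq:slab}
\end{equation}
Call $\zeta$ \emph{good} if the exponents vanish only for a Lebesgue null set of $s$.
The bound \eqref{eq:slab} tends to zero along every sequence $\zeta_R$ converging to a good point.

By Fubini's theorem, almost every $\zeta$ is good.
So is almost every point of the hyperplane $w_j(t)^\perp$, unless $w_j(t)\cdot c=0$ and $w_j(t)$ is parallel to some $w_i(s)$ for a set of $s$ of positive Lebesgue measure.
Call such a pair $(t,j)$ \emph{exceptional}.
The last condition allows only countably many directions for $w_j(t)$.
For every term of Eq.~\eqref{eq:Utanh}, other than the $\sech^2$ terms of exceptional pairs, the limit measure is carried by good points.
The Jacobian factors can therefore be replaced by $I$ in the limit.
The contribution of these terms to $W_R$ converges to the corresponding part of $\int\Sigma_t(z+tc)\,d\mu(t)$.

\emph{Step 2: drifts.}
Take $c=0$, so that $W_R=0$ by Lemma~\ref{lem:analytic}.
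On compact sets, the exceptional contribution is dominated by
\[
C\sum_j\int_{(t,j)\text{ exceptional}}R\,e^{-2R|w_j(t)\cdot z|}\,d\mu(t).
\]
Its limit is therefore a measure carried by countably many hyperplanes.
The even, absolutely continuous part of the limit of $W_R$ is thus the constant $\int e\,d\mu$, which must vanish.
So drifts are realizable on $\mathcal W$, and $U$ is invisible.

\emph{Step 3: outer weights.}
For almost every $c$ there are no exceptional pairs.
Hence $\int\Sigma_t(z+tc)\,d\mu=0$ as a distribution in $z$, for almost every $c$ and then by continuity for all $c$.
Differentiating in $c$ at zero shows that all derivatives of order $k$ of $\int t^k\Sigma_t\,d\mu$ vanish.
This distribution is a polynomial that is homogeneous of degree zero, so it is constant.
Since this holds for all $k$, the distribution $\Sigma_t$ is constant for $\mu$-almost every $t$.
The hyperplanes $w_j(t)^\perp$ are distinct, and the jumps of its absolutely continuous part across them give $g^a_j=0$.
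Thus every constant field that changes only the functions $a_j(t)$ is realizable on $\mathcal W$.

\emph{Step 4: the remaining weights.}
By Lemma~\ref{lem:analytic}, the integral \eqref{eq:U} vanishes, with the same $g$, when each $a_j$ is replaced by $s\tilde a_j$ for arbitrary continuous $\tilde a_j$.
Use Eq.~\eqref{eq:parts} and differentiate at $s=0$, where $x(t)=z+\int_0^tb$.
This gives
\[
\sum_j\int\tilde a_j\,\sech^2y_j\,\bigl(g^w_j\cdot x(t)+g^\beta_j+\lambda\,w_j\cdot E\bigr)\,d\mu=0 .
\]
Since $\tilde a_j$ and $z$ are arbitrary,
\begin{equation}
g^w_j=0,\qquad g^\beta_j=-\lambda\,w_j\cdot E\qquad\mu\text{-a.e.}
\label{eq:last}
\end{equation}
The first identity shows that constant fields changing only the $w_j$ are realizable on $\mathcal W$ as well.
By Lemma~\ref{lem:analytic}, we may repeat this step with the same $g$ and with $w_j$ shifted by any fixed vector.
The second identity in Eq.~\eqref{eq:last} then forces $\lambda E=0$.
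Hence $e=0$ and $g^\beta_j=0$, so $\omega=0$. \qed

\section{Proof of Theorem~\ref{thm:charges}}
\label{app:charges}

\emph{Step 1: at a regular layer, a first-order variation of the effective weights that preserves $F$ is zero.}
We use the method of complex poles \citep{Fefferman}.
The variation of $F_1$ is analytic in the normalized tokens, so it vanishes for all $\nu\in\R^{nd}$.
Put $\nu_1=u$ and $\nu_I=u+v$ for $I\ge2$.
Then
\[
F_1=b+\sum_hB_hu+\sum_hS(u^TA_hv)B_hv+\sum_ja_j\sigma(w_j\cdot u+\beta_j),
\qquad S(y)=\frac{(n-1)e^y}{1+(n-1)e^y}.
\]
Subtracting the variation at $v=0$ gives
\[
\sum_h\Bigl[S(u^TA_hv)\,\delta B_hv+S'(u^TA_hv)\,(u^T\delta A_hv)\,B_hv\Bigr]=0 .
\]
For generic $(u,v)$, the numbers $u^TA_hv$ are nonzero with distinct absolute values, and $B_hv\ne0$.
Replace $u$ by $\zeta u$ and continue meromorphically in $\zeta$.
The head with the largest $|u^TA_hv|$ has a pole nearest to the origin, at which all other terms are regular.
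The double pole gives $u^T\delta A_hv=0$, and then the simple pole gives $\delta B_hv=0$.
Removing this head and repeating, we find $\delta A_h=\delta B_h=0$ for all $h$.

With $y_j=w_j\cdot u+\beta_j$, there remains
\[
\delta b+\sum_j\Bigl[\delta a_j\,\sigma(y_j)+a_j(\delta w_j\cdot u+\delta\beta_j)\,\sigma'(y_j)\Bigr]=0 .
\]
Fix $j$.
Choose vectors $v_i$ with $v_i\cdot w_j=1$ for all $i$, and $v_i\cdot w_i=0$ for $i\ne j$.
The operator $(v_j\cdot\nabla)\prod_{i\ne j}(v_i\cdot\nabla)^2$ removes $\delta b$ and all other neurons.
If $k$ is its order, it leaves
\[
(\delta a_j+s\,a_j)\,\sigma^{(k)}(y_j)+a_j(\delta w_j\cdot u+\delta\beta_j)\,\sigma^{(k+1)}(y_j)=0,
\]
where the scalar $s$ is linear in $\delta w_j$.
Since $a_j\ne0$ and $\sigma^{(k+1)}\not\equiv0$, the affine function $\delta w_j\cdot u+\delta\beta_j$ has the form $c_1y_j+c_0$.
If it is nonzero, then $(c_1y+c_0)\sigma^{(k+1)}=c_2\sigma^{(k)}$ for some real $c_2$.
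A solution $\sigma^{(k)}$ that is analytic on $\R$ is a polynomial or a real exponential, and both are excluded.
So $\delta w_j=0$ and $\delta\beta_j=0$, whence $\delta a_j=0$.
Finally $\delta b=0$.

In particular, a regular layer is not constant.
Otherwise, scaling all $B_h$ and $a_j$ and compensating with $b$ would preserve it.
Also $\sigma'(w_j\cdot\xi+\beta_j)$ does not vanish identically on the unit sphere.
So regular layers are nondegenerate.

\emph{Step 2: realizable fields.}
Let $\pi(\theta)$ denote the effective weights of a layer.
By Step 1, the gradients of the functions $p\cdot F(\cdot,x)$ with respect to the effective weights span the whole effective weight space.
For any linear functional $l$, the vector $\nabla(l\circ\pi)$ is thus, locally, a combination with continuous coefficients of vectors $\p_\theta F(\theta,x)^Tp$.
By a partition of unity in $t$ and Theorem~\ref{thm:local}, the fields $\chi(t)\nabla(l\circ\pi)(\theta(t))$ are realizable on regular networks.

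These fields span all constant fields in $b,a_j,w_j,\beta_j$.
Let $M$ be one of the $r\times2d$ matrices $(Q_h\ \,K_h)$ or $(O_h^T\ \,V_h)$, and let $\eta=\operatorname{diag}(I,-I)$, so that the charge is $M\eta M^T$.
Taking $l=\langle\Lambda,A_h\rangle$ or $\langle\Lambda,B_h\rangle$ gives
\begin{equation}
\delta M=\chi\,M\begin{pmatrix}0&\Lambda\\ \Lambda^T&0\end{pmatrix},\qquad\Lambda\in\R^{d\times d}.
\label{eq:boost}
\end{equation}
These block matrices lie in $\mathfrak{so}(d,d)=\{\Gamma:\Gamma\eta+\eta\Gamma^T=0\}$.
The commutator of those with $\Lambda=p\xi^T$ and $\Lambda=p'\xi^T$, where $|\xi|=1$, is $\operatorname{diag}(pp'^T-p'p^T,0)$, and the other diagonal block is obtained by transposing.
So they generate $\mathfrak{so}(d,d)$.
Hence $\delta M(t)=M(t)\Gamma(t)$ is realizable for every continuous $\Gamma(t)\in\mathfrak{so}(d,d)$.

\emph{Step 3: the level sets.}
At each depth, every gradient \eqref{eq:grad} acts on $M$ as in Eq.~\eqref{eq:boost}, because $F$ depends only on the effective weights.
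So the charges are conserved, which proves necessity.

For sufficiency, note that the charge is a submersion at matrices $M$ of rank $r$.
Let $\delta M$ be tangent to its level set, and put $T=\delta M\,\eta$, so that $MT^T$ is antisymmetric.
With $M^+=M^T(MM^T)^{-1}$, define
\[
\Gamma_M(\delta M)=\Bigl(M^+T-T^T(M^+)^T+M^+MT^T(M^+)^T\Bigr)\eta .
\]
The matrix in parentheses is antisymmetric, so $\Gamma_M(\delta M)\in\mathfrak{so}(d,d)$.
Moreover $M\,\Gamma_M(\delta M)=\delta M$.
Thus $\delta M\mapsto M\exp\Gamma_M(\delta M)$ is a local chart of the level set, depending smoothly on $M$.
Every nearby $M'$ with the same charge is therefore $M\exp\Gamma$, where $\Gamma$ is small and depends continuously on $(M,M')$, uniformly on compact sets.

Now let $\gamma$ be a continuous path of regular networks with constant charges, and subdivide it finely.
Consecutive points are joined by a short integral curve of a field that is constant in $b,a_j,w_j,\beta_j$ and has the form $\delta M(t)=M(t)\Gamma(t)$ on each pair.
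This field is realizable by Step 2.
By Lemma~\ref{lem:real}(iii), $\gamma$ is a uniform limit of trainable paths with the same initial point, so it is trainable.
The statement on conserved quantities follows from the definitions. \qed

\end{document}
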